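# Coupling bounds on Wasserstein distance are tight if the coupling can look ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling two Markov chains and averaging the distance between them gives an upper bound on the Wasserstein distance between their stationary distributions. Biswas and Mackey introduced this bound to assess approximate inference, and asked how the coupling should be chosen. We determine how tight the bound can be for Langevin diffusions with strongly convex, gradient-Lipschitz potentials. We prove that the two diffusions can always be coupled, for all time, within a dimension-free factor of the 2-Wasserstein distance between their stationary distributions. The same holds for total variation up to logarithmic factors. Such couplings must in general depend on the future. Among couplings that do not, common random numbers are optimal for the Wasserstein bound up to a dimension-free factor. There are targets whose distance tends to zero with the dimension while every Markovian coupling bound tends to infinity.

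## 1 Introduction

### 1.1 Quality of coupling upper bounds

Approximate inference replaces a target distribution $P$ by a surrogate $Q$, and one would like to know how far apart the two are. Biswas and Mackey (2024) run a $P$-invariant chain $X$ jointly with a $Q$-invariant chain $Y$ and report the average distance between them. For any coupling of the chains, this *coupling upper bound* (CUB) is at least the Wasserstein distance between $P$ and $Q$.

The guarantee is one-sided. A large CUB may reflect a poor approximation or a poor coupling. It may also reflect a limit of the method, which must match entire trajectories although the Wasserstein distance concerns a single time. Biswas and Mackey ask how to construct better couplings, and report that their attempts to bound total variation were ineffective in high dimensions. Behind both issues lies the same question: if $P$ and $Q$ are close, is there always a coupling of the chains that shows it?

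### 1.2 Couplings of stationary processes

The least long-run cost of coupling two stationary processes is the $\bar d$-distance of Ornstein (1973) for the discrete metric, and the $\bar\rho$-distance of Gray et al. (1975) for general costs. O'Connor et al. (2022) study its Markovian restriction for finite chains. Standard upper bounds involve the difference between transition kernels (Rudolf and Schweizer, 2018) or the relative entropy of the path laws (Marton, 1996; Djellout et al., 2004). For Langevin diffusions, neither is controlled linearly by the distance between $P$ and $Q$.

The closest earlier result we know is qualitative. Ambrosio et al. (2009) proved that weak convergence of log-concave measures implies weak convergence of the associated diffusions.

The couplings used in practice are Markovian. They include common random numbers (CRN), reflection couplings, sticky couplings (Eberle and Zimmer, 2019) and the gradient-based couplings of Papp and Sherlock (2022). For scalar diffusions, CRN is optimal among non-anticipating couplings (Bion-Nadal and Talay, 2019; Backhoff-Veraguas et al., 2022). The second paper shows that this can fail in higher dimensions. Sixta and Rosenthal (2026) prove optimality among coordinatewise couplings for monotone chains. Non-Markovian couplings are known to help in other problems (Burdzy and Kendall, 2000; Davie, 2014).

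### 1.3 Our contributions

In Sec. 2 we prove a converse to the coupling inequality. The best coupling of two well-conditioned Langevin diffusions recovers $\mathcal W_2(P,Q)$ up to a factor depending only on the condition number. It recovers total variation up to additional logarithms.

In Sec. 3 we find the order of the best non-anticipating Wasserstein bound and show that CRN attains it. This bound and the true distance are both negative Sobolev norms of the score difference, and they differ by exactly one derivative.

Sec. 4 shows that the gap can be polynomial in the dimension, and gives a two-sided bias bound that does not use the exact chain. Sec. 5 discusses limitations. The proofs are in App. A.

## 2 Tight bounds with couplings

We make the following assumption throughout.

**Assumption 2.1 (Well-conditioned targets).** $P\propto e^{-U}$ and $Q\propto e^{-V}$ on $\mathbb R^d$, where $U,V\in C^\infty$ and $mI\preceq\nabla^2U,\nabla^2V\preceq\beta I$ for some $0<m\le\beta$. We write $\kappa=\beta/m$.

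No bound on higher derivatives is assumed, and $P$ and $Q$ need not be close. Let $(X_t)_{t\in\mathbb R}$ and $(Y_t)_{t\in\mathbb R}$ be the stationary diffusions
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB'_t,\qquad dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t .$$

A *coupling* is any joint law of these two processes. It is *stationary* if it is invariant under time shifts. It is *co-adapted* if, for $t\ge0$, both processes are adapted to one filtration in which $B$ and $B'$ are Brownian motions. Markovian couplings of the kind used by Biswas and Mackey are co-adapted, and CRN is the case $B'=B$. The bounds produced by a coupling are
$$\mathrm{CUB}_2=\liminf_{T\to\infty}\Big(\frac1T\int_0^T\mathbb E|X_t-Y_t|^2dt\Big)^{1/2},\qquad \mathrm{CUB}_{\rm TV}=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P(X_t\ne Y_t)\,dt .$$
They are at least $\mathcal W_2(P,Q)$ and $\mathrm{TV}(P,Q)$ respectively. The letter $C$ denotes universal constants.

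### 2.1 Wasserstein distance

Our main result is the following.

**Theorem 2.2 (Tightness for Wasserstein distance).** There is a stationary coupling such that, for every $t\in\mathbb R$,
$$\mathcal W_2(P,Q)\le\big(\mathbb E|X_t-Y_t|^2\big)^{1/2}\le800\,\kappa^2\,\mathcal W_2(P,Q).$$

Thus the law of the whole trajectory is a Lipschitz function of the stationary distribution, uniformly in the dimension and the time horizon. For example, for any times $t_1,\dots,t_n$, the laws of $(X_{t_i})_{i\le n}$ and $(Y_{t_i})_{i\le n}$ are within $800\kappa^2\sqrt n\,\mathcal W_2(P,Q)$ in $\mathcal W_2$.

The proof deforms $V$ into $U$ and bounds the Wasserstein speed of the path law. The change in the path law is described by a stochastic integral of the score difference. When the score difference oscillates, the Wiener chaos kernels of this integral concentrate where their four latest time arguments nearly coincide. Hardy's inequality in three dimensions shows that a Lipschitz functional of the path has little mass there.

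### 2.2 Total variation distance

**Theorem 2.3 (Tightness for total variation).** Let $\delta=\mathrm{TV}(P,Q)>0$ and $\Lambda=\log(ed\kappa/\delta)$. There is a stationary coupling such that, for every $t\in\mathbb R$,
$$\delta\le\mathbb P(X_t\neq Y_t)\le C\,\delta\,\Lambda\,(\Lambda+\sqrt\kappa).$$

## 3 Properties of co-adapted couplings

### 3.1 Interpretable two-sided bounds

Let $g=\nabla U-\nabla V$ be the score difference. Let $L=\Delta-\nabla V\cdot\nabla$ be the generator of $Y$, acting componentwise, and put $\mu=4\beta$. Define
$$S_k=S_k(P\mid Q)=\mu^{-1}\big\|(I-L/\mu)^{-k/2}g\big\|_{L^2(Q)},\qquad k=0,1,2 .$$
Then $S_2\le S_1\le S_0$. In terms of $\Gamma(t)=\mathbb E[g(Y_0)\cdot g(Y_t)]$,
$$S_1^2=\frac1\mu\int_0^\infty e^{-\mu t}\,\Gamma(t)\,dt,\qquad S_2^2=\int_0^\infty te^{-\mu t}\,\Gamma(t)\,dt. \tag{1}$$

The next result is an ingredient of Theorem 2.2.

**Proposition 3.1 (Wasserstein distance and the score difference).**
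$$\tfrac35S_2\le\mathcal W_2(P,Q)\le5\kappa S_2 .$$

### 3.2 Optimality of common random numbers

Co-adapted couplings are governed by the larger norm $S_1$.

**Theorem 3.2 (The best co-adapted bound).** Every co-adapted coupling has $\mathrm{CUB}_2\ge S_1/2$. The CRN coupling has
$$\mathrm{CUB}_2\le2\sqrt\kappa\,S_1+4\kappa S_2\le6\kappa S_1 .$$

Hence no co-adapted coupling improves on CRN by more than a factor $12\kappa$, in any dimension. We also obtain a converse for CRN itself.

**Corollary 3.3 (Looseness of CRN).** The CRN coupling satisfies
$$\mathrm{CUB}_2\le10\kappa\,\mathcal W_2(P,Q)+\tfrac32\sqrt\kappa\,(d/\beta)^{1/6}\,\mathcal W_2(P,Q)^{2/3}.$$

Sec. 4.1 shows that both exponents in the last term are sharp. For total variation there is a similar obstruction.

**Proposition 3.4 (Co-adapted total variation bounds).** Let $\gamma=\mathbb E_Q|g|$. Every co-adapted coupling satisfies
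$$\mathrm{CUB}_{\rm TV}\ge\frac{\gamma-\sqrt{\kappa\beta}}{2\gamma+3\sqrt\beta}.$$

### 3.3 Comparison with alternative bounds

**Perturbation bounds.** In continuous time, the analytic bound of Biswas and Mackey is $\|g\|_{L^2(Q)}/m=4\kappa S_0$. Transport–entropy inequalities on path space give the same order.

**The Poisson equation.** Gaining one derivative under CRN by solving a Poisson equation is a classical idea (Zvonkin, 1974; Kipnis and Varadhan, 1986; Galeati and Ling, 2023). The upper bound in Theorem 3.2 is an instance of it. The lower bound shows that co-adapted couplings gain no more, while Theorem 2.2 gains a second derivative.

**Static comparisons.** It is well known that $\mathcal W_2$ linearizes to a negative Sobolev norm, and Peyre (2018) gives non-asymptotic comparisons for the difference of the densities. Stein discrepancies give related bounds (Ledoux et al., 2015; Gorham et al., 2019). Proposition 3.1 is two-sided and dimension-free, and needs no bound on the density ratio.

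## 4 Applications

### 4.1 Approximations with oscillating error

As a model of a potential tabulated on a grid of mesh about $1/\omega$, take
$$V(x)=\frac{|x|^2}2,\qquad U(x)=\frac{|x|^2}2+\sum_{i=1}^d\frac{1-\cos\omega x_i}{2\omega^2}.$$
Assumption 2.1 holds with $m=1/2$ and $\beta=3/2$. Here $g_i(x)=\sin(\omega x_i)/(2\omega)$ and $Y$ is an Ornstein–Uhlenbeck process, so
$$\Gamma(t)=\frac d{4\omega^2}\,e^{-\omega^2}\sinh(\omega^2e^{-t}).$$
By (1), $S_1^2\sim d/(48\omega^4)$ and $S_2^2\sim d/(8\omega^6)$ as $\omega\to\infty$. The true distance and the best coupling bound therefore have order $\sqrt d/\omega^3$. The best co-adapted bound has order $\sqrt d/\omega^2\asymp d^{1/6}\mathcal W_2^{2/3}$.

For total variation, Hoeffding's lemma bounds the relative entropy of each coordinate by $\omega^{-4}/8$. Pinsker's inequality then gives $\mathrm{TV}(P,Q)\le\sqrt d/(4\omega^2)$. The Poincaré inequality gives $\gamma^2\ge\Gamma(0)-\kappa\beta$, where $\Gamma(0)\sim d/(8\omega^2)$. As $d\to\infty$ we obtain:

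| | True distance | Best coupling | Best co-adapted coupling |
|---|---|---|---|
| $\mathcal W_2$, with $\omega=d^{1/5}$ | $\asymp d^{-1/10}$ | $\asymp d^{-1/10}$ | $\asymp d^{1/10}$ |
| TV, with $\omega=d^{1/3}$ | $O(d^{-1/6})$ | $O(d^{-1/6}\log^2d)$ | $\ge\frac12-o(1)$ |

On these targets, no change to a Markovian coupling can make the bound informative.

### 4.2 Bias bounds without the exact chain

Biswas and Mackey also ask whether the $P$-invariant chain can be avoided. Let $\tau$ be independent of $Y$ and Gamma distributed with shape $2$ and rate $\mu$. By (1),
$$S_2^2=\mu^{-2}\,\mathbb E[g(Y_0)\cdot g(Y_\tau)].$$
Proposition 3.1 turns this expectation into upper and lower bounds on $\mathcal W_2(P,Q)$ with ratio $25\kappa/3$. Each replicate uses the $Q$-diffusion and two evaluations of $\nabla U$. For a Laplace or Gaussian variational approximation, $(Y_0,Y_\tau)$ can be sampled exactly.

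## 5 Discussion

For well-conditioned Langevin diffusions, matching whole trajectories costs little more than matching stationary distributions. The loss that grows polynomially with dimension comes from requiring the coupling to be non-anticipating. Three questions remain.

*Simulating the tight couplings.* Theorems 2.2 and 2.3 are existence results. We do not give an efficient sampler for these couplings.

*Dependence on the condition number.* We do not know whether Theorem 2.2 holds with a universal constant for all log-concave measures. Nor do we know whether the logarithms in Theorem 2.3 are needed.

*Discrete-time chains.* Our results concern diffusions and require $Q$ to satisfy Assumption 2.1. They do not cover Metropolis chains at a fixed step size, or the stationary law of stochastic gradient MCMC.

## A Proofs

### A.1 Technical results

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $A:A'=\operatorname{tr}(A^\top A')$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let
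$$K_t=e^{tL},\qquad R=(\mu-L)^{-1},\qquad f=U-V,\qquad u=Rg .$$
Thus $g=\nabla f$ is $\beta$-Lipschitz, $S_2=\|u\|$, and $S_1^2=\|u\|^2+\|\nabla u\|^2/\mu$. If $\nu_h$ is the spectral measure of $h$ for $-L$, then $\|\varphi(-L)h\|^2=\int\varphi^2d\nu_h$ and $\|\nabla\varphi(-L)h\|^2=\int\lambda\varphi(\lambda)^2\nu_h(d\lambda)$.

We use standard consequences of $\nabla^2V\succeq mI$ (Bakry et al., 2014, Ch. 3–4). The operators $K_t$ do not increase Lipschitz constants. The measure $Q$ has Poincaré constant at most $1/m$, and its mean squared distance from its mode is at most $d/m$. Finally, the reverse local Poincaré inequality, summed over components, gives
$$|\nabla K_th|^2\le\frac{e^{-mt}}{2t}K_t|h|^2. \tag{2}$$

**Lemma A.1 (Resolvent estimates).**

(a) For $h\in H^1(Q)$, we have $R\nabla h=\nabla Rh+R(\nabla^2V\,\nabla Rh)$. Hence $\frac34\|\nabla Rh\|\le\|R\nabla h\|\le\frac54\|\nabla Rh\|$, also for vector-valued $h$.

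(b) The field $u$ is smooth and $\frac14$-Lipschitz. The symmetric part $\Sigma$ and antisymmetric part $\Omega$ of $\nabla u$ satisfy
$$\|\Sigma^2\|^2\le\beta\|u\|^2,\qquad\|\Omega\|\le\tfrac13\sqrt\beta\,\|u\|.$$

*Proof.* (a) For $h\in C_c^\infty$, the function $Rh$ is smooth with bounded gradient. Differentiating its equation gives $(\mu-L)\nabla Rh=\nabla h-\nabla^2V\,\nabla Rh$. By Itô's formula, a bounded smooth solution of such an equation is $R$ applied to the right side. The identity extends to $H^1(Q)$ by density. The inequalities follow because $R$ has norm $1/(4\beta)$.

(b) Smoothness is elliptic regularity. Since $u=\int_0^\infty e^{-\mu t}K_tg\,dt$, it is $(\beta/\mu)$-Lipschitz. Let $\Sigma_t$ be the symmetric part of $\nabla K_tg$. Its operator norm is at most $\beta$, so $|\Sigma_t\Sigma_{t'}|\le\beta|\Sigma_{\max(t,t')}|$. Therefore
$$|\Sigma^2|\le2\beta\int_0^\infty te^{-\mu t}|\nabla K_tg|\,dt .$$
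By Cauchy–Schwarz,
$$\|\Sigma^2\|^2\le\frac{4\beta^2}\mu\int_0^\infty t^2e^{-\mu t}\|\nabla K_tg\|^2dt=\beta\int\frac{2\lambda}{(\mu+2\lambda)^3}\,\nu_g(d\lambda)\le\beta\|u\|^2 .$$
Next, (a) gives $u=\nabla Rf+R(\nabla^2V\,\nabla Rf)$ and $\|\nabla Rf\|\le\frac43\|u\|$. The first term of $u$ has a symmetric Jacobian, and $\nabla R$ has norm at most $1/(2\sqrt\mu)$. Thus $\|\Omega\|\le\frac\beta{2\sqrt\mu}\cdot\frac43\|u\|$. ∎

**Lemma A.2 (Stationary couplings).** Let $c:\mathbb R^{2d}\to[0,\infty)$ be lower semicontinuous. Suppose that for each $T$ the paths on $[0,T]$ can be coupled with $\frac1T\int_0^T\mathbb Ec(X_t,Y_t)\,dt\le\theta+o(1)$ as $T\to\infty$. Then some stationary coupling has $\mathbb Ec(X_0,Y_0)\le\theta$.

*Proof.* Extend each path to $\mathbb R$ using its own conditional law, and shift the pair by an independent uniform time in $[0,T]$. The resulting laws on $C(\mathbb R;\mathbb R^d)^2$ have fixed marginals, so they are tight. A further shift by $a$ changes them by at most $|a|/T$ in total variation. Any weak limit is therefore a stationary coupling, and the cost bound follows from lower semicontinuity. ∎

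### A.2 Proof of Proposition 3.1

Let $\mathcal T$ be the Brenier map from $Q$ to $P$. By Caffarelli's contraction theorem (Caffarelli, 2000; Chewi and Pooladian, 2023), both $\mathcal T$ and its inverse are $\sqrt\kappa$-Lipschitz. So $A=\nabla\mathcal T$ is symmetric positive definite almost everywhere. Put $w=\mathcal T-\mathrm{id}$, so that $\|w\|=\mathcal W_2(P,Q)$. Write $\nabla U\circ\mathcal T-\nabla U=\bar Hw$, where $mI\preceq\bar H\preceq\beta I$.

Let $\xi$ be a Lipschitz vector field. Integrating $\xi\circ\mathcal T^{-1}$ by parts under $P$, and $\xi$ under $Q$, gives
$$\langle\nabla U\circ\mathcal T,\xi\rangle=\mathbb E_Q[A^{-1}:\nabla\xi],\qquad\langle\nabla V,\xi\rangle=\mathbb E_Q[I:\nabla\xi].$$
Subtract these, use $\langle g,\xi\rangle=\mu\langle u,\xi\rangle+\langle\nabla u,\nabla\xi\rangle$, and take $\xi=w+u$. This yields
$$\langle\bar Hw+\mu u,\,w+u\rangle=-\mathbb E_Q\big[(I+\Sigma-A^{-1}):(A-I+\Sigma)\big]-\|\Omega\|^2. \tag{3}$$

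At a given point, work in an eigenbasis of $\Sigma$, with eigenvalues $s_i\in[-\frac14,\frac14]$. Since $A_{ii}(A^{-1})_{ii}\ge1$, the expression in square brackets equals
$$\sum_i\Big((1+s_i)A_{ii}+(1-s_i)(A^{-1})_{ii}-2+s_i^2\Big)\ge-\sum_i\Big(1-\sqrt{1-s_i^2}\Big)^2\ge-|\Sigma^2|^2 .$$
By Lemma A.1(b), the right side of (3) is at most $\beta\|u\|^2$. Expanding the left side gives
$$m\|w\|^2+3\beta\|u\|^2\le5\beta\|w\|\|u\| .$$
Dropping either term on the left gives the two inequalities. ∎

### A.3 Wasserstein tightness proofs

Let $B$ be a two-sided Brownian motion, and let $\mathcal F_t$ be generated by its increments up to time $t$. By strong convexity, solutions started at time $-n$ converge as $n\to\infty$. So the stationary diffusion $Y$ can be taken $\mathcal F_t$-adapted. We write $D$ for the Malliavin derivative (Nualart, 2006, Ch. 1–2).

The next lemma is the main estimate. It uses the spectral measure of a noise (Tsirelson, 2004) and the chaos expansion of Veretennikov and Krylov (1976).

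**Lemma A.3 (A Hardy inequality on Wiener space).** Let $F\in\mathbb D^{1,2}$, and suppose that $t\mapsto D_tF$ belongs to $H^1(\mathbb R;L^2(\mathbb P))$. For every $h\in L^2(Q;\mathbb R^d)$ and $T>0$,
$$\Big|\mathbb E\int_0^Th(Y_t)\cdot D_tF\,dt\Big|\le7\sqrt T\,\|Rh\|\,\Big(\mathbb E\int_{\mathbb R}\big(12|\partial_tD_tF|^2+\mu^2|D_tF|^2\big)dt\Big)^{1/2}.$$

*Proof.* Let $\Delta_n=\{t_1>\dots>t_n\}\subset\mathbb R^n$. Every square-integrable functional $G$ of $B$, possibly tensor-valued, has an expansion
$$G=\sum_{n\ge0}\int_{\Delta_n}G_n(t_1,\dots,t_n)\,dB_{t_n}\cdots dB_{t_1}.$$
Let $\sigma_G$ be the measure with density $|G_n|^2$ on each $\Delta_n$. Define $\ell=\min(t_1-t_4,1/\mu)$ on $\Delta_n$ for $n\ge4$, and $\ell=1/\mu$ for $n<4$.

Put $\Phi=\int_0^Th(Y_t)\cdot dB_t$. We may assume $\mathbb EF=0$. By Malliavin duality, the left side of the claim is $|\mathbb E[F\Phi]|$. By the Itô isometry and Cauchy–Schwarz,
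$$|\mathbb E[F\Phi]|^2\le\int\ell^{-2}d\sigma_F\int\ell^2d\sigma_\Phi. \tag{4}$$

*The first factor.* Extend $F_n$ to $\mathbb R^n$ by permuting times and tensor indices together. The kernel of order $n-1$ of $D_tF$ is then $F_n(t,\cdot)$. Hence $F_n\in H^1(\mathbb R^n)$, and
$$\mathbb E\int|\partial_tD_tF|^2dt=\sum_n\int_{\Delta_n}\sum_{j=1}^n|\partial_{t_j}F_n|^2,\qquad\mathbb E\int|D_tF|^2dt\ge\mathbb EF^2 .$$
For $n\ge4$, fix $t_4,\dots,t_n$. The vector $z=(t_1-t_4,t_2-t_4,t_3-t_4)$ ranges over the cone $\mathcal K=\{z_1>z_2>z_3>0\}$. Apply Hardy's inequality $\int_0^\infty|k|^2dr\le4\int_0^\infty|k'|^2r^2dr$ along each ray of $\mathcal K$. This gives
$$\int_{\mathcal K}\frac{|k(z)|^2}{|z|^2}\,dz\le4\int_{\mathcal K}|\nabla k(z)|^2dz$$
for $k\in C_c^\infty(\mathbb R^3)$, and by density for $k\in H^1(\mathbb R^3)$. Since $\ell^{-2}\le3|z|^{-2}+\mu^2$, summing over $n$ gives
$$\int\ell^{-2}d\sigma_F\le\mathbb E\int\big(12|\partial_tD_tF|^2+\mu^2|D_tF|^2\big)dt. \tag{5}$$

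*The second factor.* Let $k\in L^2(Q)$ be tensor-valued. The kernels of $k(Y_0)$ are supported on negative times. On $\Delta_n$, put $t_0=0$ and define the gaps $a_j=t_{j-1}-t_j$ for $j\le n$. Set $a_{n+1}=\infty$, and $a_j=0$ for $j>n+1$. Define
$$M_j(k)=\int\min(a_j,1/\mu)^2\,d\sigma_{k(Y_0)} .$$
The kernels of $\Phi$ with first time $t_1\in[0,T]$ are the kernels of $h(Y_{t_1})$. By stationarity,
$$\int\ell^2d\sigma_\Phi=T\int\min(a_1+a_2+a_3,1/\mu)^2d\sigma_{h(Y_0)}\le3T\sum_{j=1}^3M_j(h). \tag{6}$$

The mass of $\{a_1>a\}$ under $\sigma_{k(Y_0)}$ is $\mathbb E|\mathbb E[k(Y_0)\mid\mathcal F_{-a}]|^2=\|K_ak\|^2$. Therefore
$$M_1(k)=\int_0^{1/\mu}2a\|K_ak\|^2da\le\int\min\Big(\frac1{\mu^2},\frac1{2\lambda^2}\Big)\nu_k(d\lambda)\le3\|Rk\|^2 .$$
For the later gaps we use
$$k(Y_0)=\mathbb E_Qk+\sqrt2\int_{-\infty}^0\nabla K_{-t}k(Y_t)\,dB_t .$$
This follows from Itô's formula for $k\in C_c^\infty$. It extends to $L^2(Q)$ because $2\int_0^\infty\|\nabla K_ak\|^2da=\operatorname{Var}_Qk$. Together with stationarity, it gives
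$$M_{j+1}(k)=2\int_0^\infty M_j(\nabla K_ak)\,da .$$
Suppose that $M_j(k)\le c_j\|Rk\|^2$ for all $k$. Then Lemma A.1(a) gives
$$M_{j+1}(k)\le\frac{25}{16}c_j\cdot2\int_0^\infty\|\nabla K_aRk\|^2da\le\frac{25}{16}c_j\|Rk\|^2 .$$
So (6) is at most $9\big(1+\frac{25}{16}+\frac{625}{256}\big)T\|Rh\|^2\le49\,T\|Rh\|^2$. Combining this with (4) and (5) proves the lemma. ∎

*Proof of Theorem 2.2.* The lower bound holds for every coupling. Write $W=\mathcal W_2(P,Q)$. For $s\in[0,1]$, let $V_s=V+sf$ and $Q_s\propto e^{-V_s}$, so that $Q_0=Q$ and $Q_1=P$. Each $V_s$ satisfies Assumption 2.1. Let $R_s$ be the corresponding resolvent.

**Step 1: the score difference along the path.** Apply Proposition 3.1 three times. For $s>0$,
$$s\|R_sg\|_{L^2(Q_s)}=S_2(Q\mid Q_s)\le\tfrac53\mathcal W_2(Q,Q_s)\le\tfrac{25}3\kappa\,S_2(Q_s\mid Q)=\tfrac{25}3\kappa s\,S_2(P\mid Q)\le14\kappa sW. \tag{7}$$
Also $G=\sup_s\|g\|_{L^2(Q_s)}$ is finite.

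**Step 2: derivatives of the trajectory.** Let $Y^s$ be the stationary diffusion for $V_s$, with all these processes driven by $B$. Fix $s$ and put $H_t=\nabla^2V_s(Y^s_t)$. For $t\ge r$, let $\partial_tJ_{r,t}=-H_tJ_{r,t}$ with $J_{r,r}=I$. The operator norm of $J_{r,t}$ is at most $e^{-m(t-r)}$, and
$$\partial_sY_t^s=-\int_{-\infty}^tJ_{r,t}\,g(Y_r^s)\,dr,\qquad D_rY_t^s=\sqrt2\,J_{r,t}\mathbf 1_{r\le t}. \tag{8}$$

For the first formula, the quotient $\Xi=(Y^{s'}-Y^s)/(s'-s)$ solves $\dot\Xi=-\bar H\Xi-g(Y^s)$, where $\bar H\succeq mI$ is an averaged Hessian of $V_{s'}$. So $|\Xi_t|\le\int_{-\infty}^te^{-m(t-r)}|g(Y^s_r)|\,dr$, and dominated convergence applies in $L^2$. This also shows that $s\mapsto Y_t^s$ is Lipschitz in $L^2$. The second formula is standard for solutions started at time $-n$. It passes to the limit by the exponential bound and the closedness of $D$.

**Step 3: speed of the path law.** Fix $T$ and an orthonormal basis $(e_i)$ of $L^2([0,T];\mathbb R^d)$. Let $\pi_n$ map a path to its first $n$ coordinates. For $\phi\in C_c^\infty(\mathbb R^n)$, put
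$$F=\phi(\pi_nY^s),\qquad\zeta=\sum_{i\le n}\partial_i\phi(\pi_nY^s)\,e_i,\qquad\eta_r=\int_r^\infty J_{r,t}^\top\zeta_t\,dt,$$
where $\zeta$ is zero outside $[0,T]$. By (8),
$$D_rF=\sqrt2\,\eta_r,\qquad\frac d{ds}\mathbb EF=-\mathbb E\int_{-\infty}^Tg(Y^s_r)\cdot\eta_r\,dr .$$

Let $N^2=\mathbb E|\nabla\phi(\pi_nY^s)|^2=\mathbb E\int|\zeta|^2$. Young's convolution inequality and the equation $\dot\eta=H\eta-\zeta$ give
$$\mathbb E\int_{\mathbb R}|\eta|^2\le N^2/m^2,\qquad\mathbb E\int_{\mathbb R}|\dot\eta|^2\le4\kappa^2N^2 .$$
Apply Lemma A.3 to $F/\sqrt2$ and $Q_s$, and use (7). The part of the derivative coming from $r\in[0,T]$ is at most
$$7\sqrt T\cdot14\kappa W\cdot(48+16)^{1/2}\kappa N=784\kappa^2W\sqrt T\,N .$$
For $r<0$ we have $|\eta_r|\le e^{mr}m^{-1/2}(\int|\zeta|^2)^{1/2}$, so that part is at most $m^{-3/2}GN$. Thus
$$\Big|\frac d{ds}\mathbb E\phi(\pi_nY^s)\Big|\le c_T\big(\mathbb E|\nabla\phi(\pi_nY^s)|^2\big)^{1/2},\qquad c_T=784\kappa^2W\sqrt T+m^{-3/2}G. \tag{9}$$

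**Step 4: from speed to a coupling.** Let $\rho_s$ be the law of $\pi_nY^s$. By (9), every $\phi\in C_c^\infty((0,1)\times\mathbb R^n)$ satisfies
$$\Big|\iint\partial_s\phi\,d\rho_s\,ds\Big|\le c_T\Big(\iint|\nabla\phi|^2d\rho_s\,ds\Big)^{1/2}.$$
The Riesz representation theorem gives a field $v$ with $\partial_s\rho_s+\operatorname{div}(\rho_sv_s)=0$ and $\iint|v_s|^2d\rho_s\,ds\le c_T^2$. A weakly continuous solution of this equation with finite second moments satisfies $\mathcal W_2(\rho_0,\rho_1)\le\int_0^1\|v_s\|_{L^2(\rho_s)}ds$ (Ambrosio et al., 2008, Thm. 8.3.1). Hence $\mathcal W_2(\rho_0,\rho_1)\le c_T$.

As $n\to\infty$, the projected paths converge in mean square. So the two path laws on $L^2([0,T];\mathbb R^d)$ are at Wasserstein distance at most $c_T$. Since $c_T/\sqrt T\to784\kappa^2W$, Lemma A.2 completes the proof. ∎

### A.4 Total variation tightness proofs

By rescaling space and time, we assume in this subsection that $\beta=1$ and $m=1/\kappa$.

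**Lemma A.4 (Two-sided smoothing).** Let $h$ be smooth with bounded Hessian, and let $\psi(\tau)=\mathbb E\big|\mathbb E[Lh(Y_0)\mid Y_{-\tau},Y_\tau]\big|$. Then $\psi(\tau)\le\tau^{-1/2}\|\nabla h\|$. Moreover, for every $a\ge0$,
$$\psi(\tau)\le Ce^{-\tau/(4\kappa)}\big(\tau^{-1}+\tau^{-1/2}\big)\big(a\|h\|_{L^1(Q)}+e^{-a/2}\|h\|\big).$$

*Proof.* It suffices to bound $\mathbb E[k(Y_{-\tau},Y_\tau)Lh(Y_0)]$ for $k\in C_c^\infty(\mathbb R^{2d})$ with $|k|\le1$. Let $\mathbf K_t$ be the Langevin semigroup of $Q\otimes Q$, and let $\mathbf H$ be the Hessian of its potential. Put $k_t=\mathbf K_tk$ and $\phi(y)=k_\tau(y,y)$. By reversibility and the Markov property, the expectation equals
$$\langle\phi,Lh\rangle=-\langle\nabla\phi,\nabla h\rangle=\langle L\phi,h\rangle .$$
By (2), $|\nabla k_t|\le e^{-t/(2\kappa)}(2t)^{-1/2}$. So $|\nabla\phi|\le\tau^{-1/2}$, which proves the first claim.

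For $r=\min(\tau/2,1)$, Duhamel's formula reads
$$\nabla k_\tau=\mathbf K_r\nabla k_{\tau-r}-\int_0^r\mathbf K_t(\mathbf H\nabla k_{\tau-t})\,dt .$$
Differentiating and applying (2) again gives
$$|\nabla^2k_\tau|\le e^{-\tau/(4\kappa)}\tau^{-1/2}\big((2r)^{-1/2}+(2r)^{1/2}\big).$$
Hence $|\nabla\phi|^2+|\nabla^2\phi|^2\le b^2$ everywhere, where $b=Ce^{-\tau/(4\kappa)}(\tau^{-1}+\tau^{-1/2})$.

For $\theta=\pm1/(2b)$, the map $y\mapsto y+\theta\nabla\phi(y)$ is a diffeomorphism. Change variables, and use $\nabla^2V\preceq I$ and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$:
$$1=\mathbb E_Q\big[e^{V(y)-V(y+\theta\nabla\phi)}\det(I+\theta\nabla^2\phi)\big]\ge\mathbb E_Qe^{\theta L\phi-1/4}.$$
So $\xi=|L\phi|/(2b)$ satisfies $\mathbb E_Qe^\xi\le3$, and therefore $\|(\xi-a)_+\|^2\le3e^{-a}$. It follows that
$$|\langle L\phi,h\rangle|\le2b\big(a\|h\|_{L^1(Q)}+\sqrt3\,e^{-a/2}\|h\|\big).\qquad∎$$

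*Proof of Theorem 2.3.* We may assume $\delta\le1/2$. Let $V_s$, $Q_s$ and $Y^s$ be as in App. A.3. Write $q_s$ for the density of $Q_s$, $L_s$ for its generator, and $f_s=f-\mathbb E_{Q_s}f$.

**Step 1: size of $f_s$.** The normalizing constant of $q_0^{1-s}q_1^s$ is at least $\int\min(q_0,q_1)\ge1/2$. Also $f_s$ is the centered version of $\log(q_0/q_1)$. Therefore
$$\int_0^1\|f_s\|_{L^1(Q_s)}ds\le4\int\!\!\int_0^1\Big|\log\frac{q_0}{q_1}\Big|\,q_0^{1-s}q_1^s\,ds\,dy=4\int|q_0-q_1|=8\delta. \tag{10}$$

We also need a crude $L^2$ bound. Let $y_s$ be the mode of $Q_s$. The ball of radius $3\sqrt{d\kappa}$ about $y_s$ has $Q_s$-mass at least $8/9$. Since $\delta\le1/2$, the balls for $s=0$ and $s=1$ intersect. So $|g(y_0)|=|\nabla U(y_0)|\le6\sqrt{d\kappa}$, and strong convexity gives $|y_s-y_0|\le\kappa|g(y_0)|$. As $g$ is 1-Lipschitz, $\|g\|_{L^2(Q_s)}\le13\kappa^{3/2}\sqrt d$. With the Poincaré inequality, this gives
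$$\max\big(\|g\|_{L^2(Q_s)},\|f_s\|_{L^2(Q_s)}\big)\le13\kappa^2\sqrt d\le\delta e^{2\Lambda}.$$

Let $\psi_s$ be the function in Lemma A.4 for $Q_s$ and $h=f_s$. Use the first bound of the lemma for $\tau\le e^{-4\Lambda}$, and the second, with $a=4\Lambda$, otherwise. We obtain
$$\int_0^\infty\psi_s(\tau)\,d\tau\le C(\Lambda+\sqrt\kappa)\big(\Lambda\|f_s\|_{L^1(Q_s)}+\delta\big). \tag{11}$$

**Step 2: duality.** The cost $c(x,y)=\int_0^T\mathbf 1_{x_t\ne y_t}dt$ is a lower semicontinuous metric on $C([0,T];\mathbb R^d)$. By Kantorovich–Rubinstein duality for such metrics (Villani, 2003, Thm. 1.14), the optimal cost between the path laws is the supremum of $\mathbb EF(Y^1)-\mathbb EF(Y^0)$ over measurable $F$ that are 1-Lipschitz for $c$. We may take $0\le F\le T$.

Consider the law of $\sqrt2B$ started from Lebesgue measure. By the formulas of Girsanov and Itô, the law of $Y^s$ on $[0,T]$ has density
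$$\sqrt{q_s(y(0))\,q_s(y(T))}\,\exp\int_0^T\Big(\tfrac12\Delta V_s-\tfrac14|\nabla V_s|^2\Big)(y(t))\,dt$$
with respect to it. The logarithmic derivative in $s$ is
$$-\tfrac12\big(f_s(y(0))+f_s(y(T))\big)+\tfrac12\int_0^TL_sf(y(t))\,dt ,$$
whose $L^1$ norm under the law of $Y^s$ is bounded uniformly in $s$. By Fubini's theorem,
$$\mathbb EF(Y^1)-\mathbb EF(Y^0)\le\int_0^1\Big(T\|f_s\|_{L^1(Q_s)}+\frac12\int_0^T\big|\mathbb E[F(Y^s)L_sf(Y_t^s)]\big|\,dt\Big)ds. \tag{12}$$

**Step 3: telescoping over time windows.** Fix $s$ and $t$, and write $F$ for $F(Y^s)$. Let $\mathcal G_\tau=\sigma(Y^s_r:|r-t|\ge\tau)$ and $h_\tau=\mathbb E[L_sf(Y^s_t)\mid\mathcal G_\tau]$. By the Markov property, $\mathbb E|h_\tau|=\psi_s(\tau)$. This is nonincreasing in $\tau$ and tends to zero as $\tau\to\infty$. By path continuity and martingale convergence, $h_\tau\to L_sf(Y_t^s)$ in $L^1$ as $\tau\to0$.

Resampling the path given $\mathcal G_{2\tau}$ changes it only on an interval of length $4\tau$. So $|F-\mathbb E[F\mid\mathcal G_{2\tau}]|\le4\tau$, and
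$$\big|\mathbb E[F(h_\tau-h_{2\tau})]\big|=\big|\mathbb E\big[(F-\mathbb E[F\mid\mathcal G_{2\tau}])\,h_\tau\big]\big|\le4\tau\psi_s(\tau).$$
Summing over $\tau=2^j$, $j\in\mathbb Z$, gives $|\mathbb E[F\,L_sf(Y^s_t)]|\le8\int_0^\infty\psi_s$.

By (10) and (11), the right side of (12) is at most $CT\delta\Lambda(\Lambda+\sqrt\kappa)$. Lemma A.2, with cost $\mathbf 1_{x\neq y}$, completes the proof. ∎

### A.5 Proofs for co-adapted couplings

Fix a co-adapted coupling and put $Z=X-Y$. Then
$$dZ=-\big(\bar HZ+g(Y)\big)dt+\sqrt2\,(dB'-dB),$$
where $mI\preceq\bar H\preceq\beta I$ is an averaged Hessian of $U$. Write $\mathbb A[\cdot]$ for the limit of $\frac1T\int_0^T\mathbb E[\cdot]\,dt$ along a sequence attaining the relevant CUB. The finitely many averages used below are bounded, so we may assume that they all converge.

*Proof of Theorem 3.2.* Let $z=\mathrm{CUB}_2$, and evaluate $u$ and its derivatives at $Y$. Put $M=I+\nabla u$. Since $Lu=\mu u-g$, Itô's formula gives
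$$d(Z-u)=-(\bar HZ+\mu u)\,dt+\sqrt2\,(dB'-M\,dB).$$
By the Kunita–Watanabe inequality, the covariation of $B'$ and $B$ is $O\,dt$ for a matrix $O$ of operator norm at most one. The quadratic variation of $dB'-M\,dB$ has trace $q\,dt$, where $q=d+|M|^2-2\,O:M$. Since $\mathbb E|Z_t-u(Y_t)|^2$ is bounded in $t$, another application of Itô's formula gives
$$\mathbb A[q]=\mathbb A[Z\cdot\bar HZ]+\mathbb A[u\cdot(\mu I-\bar H)Z]-\mu S_2^2. \tag{13}$$

*Upper bound.* Under CRN, $q=|\nabla u|^2$. So (13) gives $mz^2\le\mu S_1^2+\mu S_2z$, and hence $z\le2\sqrt\kappa S_1+4\kappa S_2$.

*Lower bound.* For any co-adapted coupling, (13) gives
$$0\le\mathbb A[q]\le\beta\big(z^2+4zS_2-4S_2^2\big)\le2\beta z^2 .$$
Nonnegativity of the middle expression implies $S_2\le\frac54z$.

Let $\sigma_i$ be the singular values of $M$. Then $q\ge\sum_i(\sigma_i-1)^2$, which is the squared distance from $M$ to the orthogonal group. The positive definite matrix $I+\Sigma$ is at distance $|\Sigma|$ from that group. Thus $\sqrt q\ge|\Sigma|-|\Omega|$, and $|\nabla u|\le\sqrt q+2|\Omega|$. By Lemma A.1(b),
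$$\|\nabla u\|\le\sqrt\beta\,\big(\sqrt2\,z+\tfrac23S_2\big)\le\tfrac94\sqrt\beta\,z .$$
Therefore $S_1^2\le\big(\frac{25}{16}+\frac{81}{64}\big)z^2\le4z^2$. ∎

*Proof of Corollary 3.3.* We have $\lambda(\mu+\lambda)^{-2}\le\lambda^{1/3}(\mu+\lambda)^{-4/3}$ and $\|\nabla g\|^2\le\beta^2d$. Hölder's inequality for $\nu_g$ gives $\|\nabla u\|\le(\beta^2d)^{1/6}S_2^{2/3}$. Hence
$$S_1\le S_2+\tfrac12(d/\beta)^{1/6}S_2^{2/3}.$$
Insert this in Theorem 3.2 and use $S_2\le\frac53\mathcal W_2(P,Q)$. ∎

*Proof of Proposition 3.4.* Let $r=|Z|$ and
$$A_t=r_t-r_0-\int_0^t\mathbf 1_{Z\ne0}\,\frac Zr\cdot dZ .$$
For a unit vector $v$, apply Itô's formula to the smooth convex function $(|x+\varepsilon v|^2+\varepsilon^4)^{1/2}$. As $\varepsilon\to0$, its gradient converges boundedly to $x/|x|$ for $x\ne0$, and to $v$ at $x=0$. So $A-\int\mathbf 1_{Z=0}\,v\cdot dZ$ is nondecreasing.

By the occupation times formula, the quadratic variation of $Z$ does not charge $\{Z=0\}$. Hence $\mathbf 1_{Z=0}\,dZ=-\mathbf 1_{Z=0}\,g(Y)\,dt$. Taking the supremum over a countable dense set of $v$ gives $dA\ge\mathbf 1_{Z=0}|g(Y)|\,dt$.

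Let $\chi(r)=(1-e^{-ar})/a$ with $a=\sqrt\beta/3$. The quadratic variation of $r$ grows at rate at most $8\cdot\mathbf 1_{Z\ne0}$. So, up to a martingale,
$$d\chi(r)\ge\Big[\mathbf 1_{Z=0}|g(Y)|-\mathbf 1_{Z\neq0}\big(|g(Y)|+\beta re^{-ar}+4a\big)\Big]dt .$$
Here $\beta re^{-ar}+4a\le3\sqrt\beta$, and $\chi$ is bounded. With $p=\mathrm{CUB}_{\rm TV}$, it follows that
$$\mathbb A\big[|g(Y)|(\mathbf 1_{Z=0}-\mathbf 1_{Z\ne0})\big]\le3\sqrt\beta\,p .$$
The Poincaré inequality gives $\operatorname{Var}_Q|g|\le\kappa\beta$, so the left side is at least $\gamma(1-2p)-\sqrt{\kappa\beta}$. Rearranging proves the claim. ∎
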